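# A SHORT PROOF OF THE GRAPHICAL CONDITION FOR IDENTIFYING ARROWS IN A CAUSAL DIAGRAM

Claude

*Autonomous unpublished manuscript*

Suppose that the adjacencies and v-structures of a directed acyclic graph are known, together with the true directions of all edges at some chosen vertices. When the three standard orientation rules have been applied exhaustively, an edge is left undirected if and only if its ends have the same parents. This paper gives a short, self-contained proof of this theorem of Kuroki, Kikuchi and Miyakawa. The proof considers the first arrow drawn between two vertices that remain connected by undirected edges, and observes that no rule could have drawn it. Short proofs are also given of their theorem on exogenous variables, and of the fact that an edge left undirected can have either direction.

*Key words and phrases:* exogenous variable, maximally oriented pattern, observational equivalence, orientation rules, prior knowledge.

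## 1. Introduction

Since the path analysis of Wright (1934), cause-effect relationships have been described by directed graphs. Conditional independencies generally determine such a graph only in part. Verma and Pearl (1991) showed that they determine its adjacencies and v-structures, and Verma and Pearl (1992) gave rules for directing further edges. Meek (1995) proved that three rules find every direction which can be identified without prior knowledge.

Kuroki *et al.* (2001) allowed prior knowledge of the arrows at some vertices. Their main theorem says that an edge stays undirected exactly when its ends have the same parents in the recovered graph. They deduce it from the statement that $X \to Y - Z$ implies $X \to Z$, which carries the whole difficulty and for which they refer to the proof of Lemma 1 of Meek (1995). That proof is the simplest earlier one known to us. It takes a minimal counterexample, distinguishes four cases with further subdivisions, and does not include prior knowledge.

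Other approaches start from the graph of arrows common to all equivalent diagrams. See Chickering (1995) and Andersson *et al.* (1997), and for interventions He and Geng (2008) and Hauser and Bühlmann (2012). To transfer a description of that graph to the output of the rules, one also needs to know that the rules are complete.

The proof in this paper works with a whole component of undirected edges. A parent from outside the component is a parent of all its vertices, and no rule can direct an edge by means of common parents of its ends. Hence there can be no first arrow inside the component. Such components were studied by Fang *et al.* (2022) under the name of B-components. Their Theorem 1 contains the corresponding statement about outside parents, and they also examine which rules can act inside a component. The contribution here is the short argument, not the theorems.

Section 2 fixes the terminology, and section 3 describes the recovery procedure. Section 4.1 proves the main theorem. The rest of section 4 gives two consequences and an example.

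## 2. Preliminaries

### 2.1. Graph terminology

Graphs are finite and have no loops. Two vertices are joined by at most one edge, which is either an arrow $X \to Y$ or a line $X - Y$. Joined vertices are called adjacent, or neighbors. If $X \to Y$, then $X$ is a parent of $Y$ and $Y$ is a child of $X$. The set of parents of $Y$ in a graph $H$ is written $pa(Y)_H$. A v-structure is a configuration $U \to Y \leftarrow W$ in which $U$ and $W$ are distinct and nonadjacent. A set is complete if its vertices are pairwise adjacent.

Two vertices are in the same *block* if they are equal or are connected by a path of lines. This definition does not exclude an arrow between two vertices of one block.

### 2.2. Causal diagram

A causal diagram $G$ is a directed acyclic graph whose vertices are random variables. A vertex with no parents in $G$ is exogenous. Two diagrams entail the same conditional independencies if and only if they have the same adjacencies and v-structures (Verma and Pearl (1991)). Under faithfulness, these features of $G$ can be recovered from the distribution (Spirtes *et al.* (2000)). We take them as given, so that all arguments below concern graphs only.

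## 3. The procedure for recovering causal structure

The graph $Pattern(G)$ has the adjacencies of $G$. It keeps the arrows which belong to v-structures of $G$, and its other edges are lines. The orientation rules replace a line $X - Y$ by $X \to Y$ when the current graph contains one of the following.

*Rule 1.* An arrow $W \to X$, with $W$ and $Y$ nonadjacent.

*Rule 2.* A path $X \to W \to Y$.

*Rule 3.* Two paths $X - U \to Y$ and $X - W \to Y$, with $U$ and $W$ nonadjacent.

Applying the rules to $Pattern(G)$ until none applies gives $Max(G)$.

Let $S$ be any set of vertices, possibly empty, whose outgoing arrows in $G$ are known. The other edges at a vertex of $S$ must then enter it. Thus the prior knowledge directs every edge at $S$, as in the example of Kuroki *et al.* (2001, section 4.3). Adding these arrows to $Max(G)$ and again applying the rules until none applies gives $Result(G)$.

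We regard the arrows as drawn one at a time, beginning with those of $Pattern(G)$. An arrow once drawn is never changed. The order of rule applications is arbitrary. We need only the following well-known fact about the procedure.

PROPOSITION 1. (Verma and Pearl (1992), Meek (1995)) *Every arrow of $Result(G)$ is an arrow of $G$. Hence the two graphs have the same v-structures.* □

PROOF OF PROPOSITION 1. Suppose that the first wrong arrow is $X \to Y$, so that $G$ contains $Y \to X$. It was drawn by a rule. Under Rule 2, $G$ has a cycle. Under Rule 1, $W \to X \leftarrow Y$ is a v-structure of $G$. Under Rule 3, acyclicity forces the v-structure $U \to X \leftarrow W$ in $G$. The last two are impossible, because the edges of a v-structure of $G$ are never lines. *Q.E.D.*

## 4. Identification of arrows under prior knowledge

### 4.1. The condition on parents

Write $H = Result(G)$. In this subsection, arrows, lines, parents and blocks are those of $H$ unless an earlier stage is mentioned.

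THEOREM 1. (Kuroki *et al.* (2001), Theorem 1) *Let $X$ and $Y$ be adjacent. Then $X - Y$ in $H$ if and only if $pa(X)_H = pa(Y)_H$.* □

The proof rests on two lemmas. The first uses only that no rule applies to $H$.

LEMMA 1. *Let $Y$ and $Z$ be vertices of a block $C$.*

*(a) If $W \to Y$ and $W \notin C$, then $W \to Z$.*

*(b) If $U \to Y \leftarrow W$ is a v-structure, then so is $U \to Z \leftarrow W$.* □

PROOF OF LEMMA 1. By moving along a path of lines, it suffices to treat the case $Y - Z$. Any parent $W$ of $Y$ is adjacent to $Z$, or Rule 1 would direct this line. It is not a child of $Z$, or Rule 2 would do so. Thus $W \to Z$ or $W - Z$.

In (a), $W - Z$ is impossible since $W \notin C$. In (b), the same alternative holds for $U$. If both $U - Z$ and $W - Z$ were lines, Rule 3 would direct $Y - Z$. If exactly one were a line, Rule 1 would direct it. Hence both edges point to $Z$. *Q.E.D.*

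LEMMA 2. *No arrow has both ends in the same block.* □

PROOF OF LEMMA 2. Otherwise, let $X \to Y$ be the first arrow drawn with both ends in a block $C$ of $H$. It is not prior knowledge, since each vertex of $S$ is a block by itself. It is not part of a v-structure, since Lemma 1(b) would give $X \to X$. So it was drawn by a rule.

Every earlier arrow into $X$ or $Y$ starts outside $C$. By Lemma 1(a), it therefore starts at a common parent of $X$ and $Y$. But no rule can work from common parents. In Rule 1, $W$ is not adjacent to $Y$. In Rule 2, $W$ is a child of $X$. In Rule 3, common parents $U$ and $W$ would form a v-structure at $X$, whose edges were never lines by Proposition 1. This is a contradiction. *Q.E.D.*

PROOF OF THEOREM 1. If $X - Y$, then all parents of $X$ and $Y$ lie outside their block by Lemma 2, and they are shared by Lemma 1(a). If the edge is an arrow, its starting vertex belongs to one of the two parent sets but not to the other. *Q.E.D.*

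Taking $S$ empty gives the following.

COROLLARY 1. *Adjacent vertices are joined by a line in $Max(G)$ if and only if they have the same parents in $Max(G)$.* □

Let us compare this with the proof of Meek (1995). He takes a minimal triple $X \to Y - Z$ without $X \to Z$, and asks whether $X \to Y$ came from a v-structure, Rule 1, Rule 2 or Rule 3. Each case requires working out how the auxiliary vertices are joined to the third vertex $Z$, and the case of Rule 3 is left to analogy. Lemma 1 consists of the steps of his argument which need no minimality, namely the opening step and the v-structure case. The other three cases are replaced by the one observation about common parents. In that step there is no third vertex, and no arrow has to be derived again.

It is essential that the prior knowledge directs the incoming edges at $S$ as well. Let $G$ be the triangle $X \to Y \to Z$, $X \to Z$, and let $S = \{Y\}$. If only $Y \to Z$ were drawn, no rule would apply, and the ends of the line $X - Z$ would have different parents.

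### 4.2. Recovery from exogenous variables

Let $V^*$ be the set of vertices with no parents in $Max(G)$. The subgraph $Submax(G)$ of $Max(G)$ induced by $V^*$ has only lines.

THEOREM 2. (Kuroki *et al.* (2001), Theorem 2) *Assume that*

*(i) no line of $Max(G)$ joins two vertices which both have parents in $Max(G)$, and*

*(ii) $Submax(G)$ is a forest.*

*Then $Max(G)$ and the set of exogenous variables determine $G$ uniquely.* □

PROOF OF THEOREM 2. By Corollary 1 and (i), every line of $Max(G)$ belongs to the forest. By Proposition 1, only these lines remain to be directed. Let $T$ be a tree of the forest, with $k$ vertices.

An arrow of $G$ entering a vertex of $T$ is a line of $Max(G)$, so it lies in $T$. Two such arrows entering the same vertex would form a v-structure, because $T$ is an induced subgraph without triangles. They would then not be lines. So each vertex of $T$ has at most one parent in $G$.

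Since $T$ has $k-1$ edges, exactly one of its vertices is exogenous. The edges at this vertex point away from it. As no vertex has two parents, induction on the distance from this vertex shows that all edges of $T$ point away from it. This determines $G$. *Q.E.D.*

### 4.3. Lines cannot be identified

Call a directed acyclic graph *admissible* if it has the adjacencies and v-structures of $G$ and agrees with $G$ on the edges at $S$. Kuroki *et al.* (2001) remark, with a reference to Meek (1995), that $H = Result(G)$ displays exactly the arrows common to all admissible graphs. This is not needed above, but it justifies calling the lines unidentified, so we include a proof.

THEOREM 3. *The edge between adjacent vertices $X$ and $Y$ has the same direction in all admissible graphs if and only if $pa(X)_H \neq pa(Y)_H$.* □

As in Meek (1995) and Andersson *et al.* (1997), we redirect the edges of a block. An ordering of the vertices of an undirected graph is *perfect* if the earlier neighbors of each vertex form a complete set. The next lemma is classical (see Blair and Peyton (1993)).

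LEMMA 3. *If an undirected graph has a perfect ordering, then it has one beginning with any given complete set $K$, in any given order.* □

PROOF OF LEMMA 3. Use induction on the number of vertices, the empty graph being trivial. Let $Z$ be the last vertex of a perfect ordering. Its set $N$ of neighbors is complete, and deleting $Z$ leaves a perfect ordering.

If $Z \notin K$, take a perfect ordering of the other vertices beginning with $K$, and append $Z$. If $Z \in K$, then $K \subseteq N \cup \{Z\}$. Take a perfect ordering of the other vertices beginning with $N$. Replace this initial segment by an ordering of the complete set $N \cup \{Z\}$ which begins with $K$. The later vertices are not adjacent to $Z$, so their earlier neighbors are unchanged. *Q.E.D.*

PROOF OF THEOREM 3. The construction of $H$ is the same for every admissible graph. By Proposition 1, they all contain the arrows of $H$. By Theorem 1 and symmetry, it remains to find, for a line $X - Y$, an admissible graph containing $X \to Y$.

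Let $C$ be the block of this line, and let $P$ be the common parent set of its vertices in $H$. Then $C$ is disjoint from $S$. In $G$, the parents outside $C$ of each vertex of $C$ are exactly the members of $P$.

By Lemma 2, no v-structure of $G$ lies within $C$. Hence an ordering of $C$ which puts parents in $G$ before their children is perfect for the lines in $C$. By Lemma 3, there is a perfect ordering beginning with $X, Y$. Obtain $D$ from $G$ by directing the edges within $C$ from earlier to later vertices in this ordering.

In both $G$ and $D$, the parents of a vertex of $C$ consist of $P$ and a complete subset of $C$. Every member of $P$ is adjacent to all of $C$. So in both graphs the v-structures at this vertex come from the nonadjacent pairs in $P$. The parents of vertices outside $C$ are unchanged. Thus $D$ and $G$ have the same v-structures.

A directed cycle of $D$ can neither avoid $C$ nor stay within $C$. It therefore leaves $C$ at some vertex $Z$ and next returns from some $W \in P$. The part from $Z$ to $W$ is a directed path of $G$, and $W \to Z$ closes it to a cycle of $G$, which is impossible. Hence $D$ is admissible, and it contains $X \to Y$. *Q.E.D.*

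### 4.4. Example

Consider the first diagram of Kuroki *et al.* (2001), whose arrows are

$$X_1 \to X_2,\quad X_1 \to X_3,\quad X_2 \to X_3,\quad X_2 \to X_4,\quad X_2 \to X_5,\quad X_3 \to X_5,\quad X_4 \to X_5 .$$

The pattern contains $X_3 \to X_5 \leftarrow X_4$, and Rule 3 adds $X_2 \to X_5$. The blocks of $Max(G)$ are $\{X_1, X_2, X_3, X_4\}$ and $\{X_5\}$, and no vertex of the first has a parent.

Now let $S = \{X_1\}$. The prior knowledge gives $X_1 \to X_2$ and $X_1 \to X_3$, and Rule 1 gives $X_2 \to X_4$. The only remaining line is $X_2 - X_3$. Both of its ends have the parent set $\{X_1\}$, and its two directions give the two admissible graphs.

## 5. Conclusion

When the prior knowledge directs all edges at some vertices, the condition on parents follows from two facts. Outside parents and v-structures are shared throughout a block, and the rules cannot draw a first arrow inside a block. The same description of blocks gives the recovery of the diagram from its exogenous variables under the conditions of Theorem 2, and shows that no remaining line can be identified.
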